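# Sparsity Determines the Cost of High-Accuracy Minimax Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax learning minimizes, over parameters $w\in\mathbb R^d$, the worst weighted average of $n$ convex losses, where the weights range over a set $\mathcal K$ in the simplex. Roux, Wirth, Pokutta and Kerdreux suggested that such problems can be solved efficiently when the extreme points of $\mathcal K$ are sparse. We prove that at high accuracy sparsity is both sufficient and necessary, for every compact convex $\mathcal K$. Let $s$ be the largest support size on a face of $\mathcal K$ of dimension at most $d$. Asymptotically, each bit of accuracy costs a deterministic algorithm $sd$ loss evaluations, up to a factor $O(\log^2(2sd))$, whatever $n$ is. A randomized online-bandit strategy reaches dual gap $\varepsilon$ with $O(sd\log(1/\varepsilon)+ns\log(en/s))$ evaluations, and every randomized algorithm needs $\Omega(s/\log(2s))$ per bit. For the average top-$k$ loss in fixed dimension, we show that the complexity is $n\min\{k,\log(1/\varepsilon)\}+k\log(1/\varepsilon)$ up to factors $\log n$.

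## 1 Introduction

Let $\mathcal W$ be a convex body in the unit ball of $\mathbb R^d$. Let $L_1,\dots,L_n:\mathbb R^d\to\mathbb R$ be convex $1$-Lipschitz losses, one per data point, with values in $[0,1]$ on $\mathcal W$. For a known compact convex subset $\mathcal K$ of the simplex $\mathcal S_n$, we study

$$\min_{w\in\mathcal W}F(w),\qquad F(w):=\max_{p\in\mathcal K}\langle L(w);p\rangle .\tag{OPT}$$

A *query* $(i,w)$ returns $L_i(w)$ and a subgradient of $L_i$ at $w$. We write $Q_{\rm det}(\varepsilon)$ for the least number of queries with which a deterministic algorithm finds an $\varepsilon$-minimizer of $F$ on every instance. We write $Q_{\rm rand}(\varepsilon)$ for the analogue with randomization and success probability $2/3$.

Roux et al. (2021) solve (OPT) by playing an online learner against a bandit whose actions are extreme points of $\mathcal K$. They single out two properties of these points as sources of efficiency: sparsity, and an injectivity condition. For the capped simplex

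$$\mathcal S_{n,k}=\{p\in\mathcal S_n: p_i\le 1/k\ \text{ for all } i\},$$

their method uses batches of size $k$, and they ask whether smaller batches can give the same guarantees.

This leaves open whether sparsity matters to the problem or only to one family of algorithms. If a cost polynomial in $1/\varepsilon$ is acceptable, one data point per round suffices for any $\mathcal K$ (Carmon and Hausler, 2022, Appendix A.1). For a cost linear in $\log(1/\varepsilon)$, the best general bound we know of is $O(nd\log(1/\varepsilon))$. It comes from cutting planes that read the whole data set in every round, and it ignores $\mathcal K$.

We show that the high-accuracy regime is governed by

$$s_j(\mathcal K):=\max\{|\mathrm{supp}(p)|:\ p\text{ lies on a face of }\mathcal K\text{ of dimension at most }j\}.\tag{Sparsity}$$

With $s=s_d(\mathcal K)$, every $\mathcal K$ satisfies

$$\frac{c\,sd}{\log^2(2sd)}\le\liminf_{\varepsilon\to0}\frac{Q_{\rm det}(\varepsilon)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{Q_{\rm det}(\varepsilon)}{\log(1/\varepsilon)}\le C\,sd .$$

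**Contributions.**

1. For every $\mathcal K$ we give linearly convergent online-bandit strategies with batches of size $O(s)$ (Theorem 3.1). The size of the data set enters only through an additive term that does not depend on $\varepsilon$. Injectivity is not needed.
2. For every $\mathcal K$ we prove a lower bound that matches for deterministic algorithms, and that matches in $s$ for randomized ones, both up to logarithmic factors (Theorem 3.2).
3. For $\mathcal S_{n,k}$ we give a bandit that runs in time $O(n\log n)$ per round. We also show that the additive term is necessary in fixed dimension (Theorems 4.1 and 4.2).

**Outline.** Section 2 sets up the game. Section 3 treats arbitrary sets and Section 4 the capped simplex. Section 5 discusses earlier work and Section 6 concludes. Appendix A describes the $w$-player. Appendices B and C prove the upper and lower bounds.

**Notation.** The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. The dual gap is

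$$\Delta(w,p)=F(w)-\min_{w'\in\mathcal W}\langle L(w');p\rangle .$$

We write $\mathcal F$ for the family of supports of points on faces of $\mathcal K$ of dimension at most $d$, and $N=|\mathcal F|\le(en/s)^s$. An instance includes the rule by which its oracle selects subgradients.

## 2 Bandit against cutting planes

Regret bounds of order $\sqrt T$ cannot give linear convergence. We therefore ask each player for a guarantee that counts rounds instead of adding up losses.

**Sparsity.** The number $s_0(\mathcal K)$ is the largest support size of an extreme point, the quantity considered by Roux et al. (2021).

**Lemma 2.1.** *For all integers $a,b\ge0$ we have $s_a\le(a+1)s_0$ and $s_{a+b}\le s_a+s_b$. In particular, $s_d\le4s_{\lfloor d/2\rfloor}$.*

*Proof.* See Appendix B.1. ∎

In the relative interior of a face of $\mathcal S_{n,k}$ of dimension $j\ge1$, a point has $j+1$ coordinates strictly between their bounds and at most $k-1$ at the cap. Hence $s_d(\mathcal S_{n,k})=\min\{n,k+d\}$. The same count gives $s_d\le k+d$ for the $\alpha$-sets of Roux et al. (2021). A divergence ball in the relative interior of the simplex has $s_d=n$.

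**A sparse certificate.** Fix $\varepsilon\in(0,1/2]$ and put

$$\lambda=\varepsilon/3,\qquad\eta=\lambda^3,\qquad\tilde L_i=L_i+\lambda\|\cdot\|^2 .$$

Let $w^*$ minimize $F+\lambda\|\cdot\|^2$ over $\mathcal W$, with value $v\le2$. For a batch $I\subset[n]$ that contains the support of some point of $\mathcal K$, let

$$F_I(w)=\max\{\langle\tilde L(w);p\rangle:\ p\in\mathcal K,\ \mathrm{supp}(p)\subset I\}.$$

Evaluating $F_I$ takes $|I|$ queries.

**Lemma 2.2.** *There is $S^*\in\mathcal F$ such that $F_{S^*}(w)\ge v+\lambda\|w-w^*\|^2$ for all $w\in\mathcal W$.*

*Proof.* See Appendix B.1. ∎

So one fixed batch of size at most $s$ determines the solution. The algorithm knows neither this batch nor $v$.

> **Algorithm 1: Online-bandit with cutting planes**
>
> **Input:** $\varepsilon$, $T$, a $p$-player.
>
> For $t=1,\dots,T$:
> 1. Receive $w_t$ from the $w$-player (Algorithm 2).
> 2. The $p$-player chooses a batch $I_t$. Query its losses at $w_t$.
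> 3. Let $p_t$ attain $y_t:=F_{I_t}(w_t)$.
> 4. Send the $w$-player the cut $A_t(w)=y_t+\sum_ip_{t,i}\langle\tilde g_{t,i};w-w_t\rangle$, where $\tilde g_{t,i}\in\partial\tilde L_i(w_t)$.
> 5. The $p$-player may *audit* $w_t$, now or later, by evaluating all $n$ losses there.
>
> **Return:** the audited point $\hat w$ with the smallest value of $F$, and the point $\bar p$ defined below.

**Description of Algorithm 1.** Put $A_0=0$ and take any $p_0\in\mathcal K$. Each $A_t$ lies below $\langle\tilde L(\cdot);p_t\rangle$ on $\mathcal W$, so

$$\mu:=\min_{w\in\mathcal W}\max_{0\le t\le T}A_t(w)\le v .$$

By the minimax theorem, some convex combination of the $A_t$ has minimum $\mu$ on $\mathcal W$. We let $\bar p$ be the same combination of the $p_t$.

Call round $t$ *low* if $y_t\le\mu+\eta$, and *covered* if $y_t\ge F_{S^*}(w_t)$. A round that is both low and covered solves the problem. The $p$-player is responsible for covered rounds, and the $w$-player for low ones.

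An ordinary cutting-plane method guarantees only one low round, and that round might be uncovered. Our $w$-player guarantees a constant fraction.

**Lemma 2.3.** *Let $A_1,\dots,A_T$ be any adaptively chosen affine functions with slopes of norm at most $3$ and with $\mu\le2$. Against them, Algorithm 2 has at least $T/13-8d\log_2(24/\eta)$ low rounds.*

*Proof.* See Appendix A. ∎

## 3 Minimax learning on an arbitrary set

**The optimistic player.** For each $S\in\mathcal F$, let $U(S)$ be the smallest value $y_t$ observed so far with $I_t=S$, initially $+\infty$. Play a set with the largest $U(S)$. At the end, audit for each played set the point at which its $U(S)$ was attained.

**The ranking player.** Keep a distribution $\pi_t$ on $\mathcal F$, initially uniform. Let $I_t$ be the union of $q=1500$ independent draws from $\pi_t$. Independently, audit the round with probability $s/n$. After an audit, set

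$$\pi_{t+1}(S)\propto\pi_t(S)\,(1+u_t(S)),\qquad u_t(S):=\pi_t\big(\{S':F_{S'}(w_t)<F_S(w_t)\}\big)^q .$$

Otherwise keep $\pi_t$. The update uses only the order of the values $F_S(w_t)$, so it works equally well at every scale of accuracy.

**Theorem 3.1.** *Let $\mathcal K\subset\mathcal S_n$ be compact and convex, $s=s_d(\mathcal K)$, and $\varepsilon,\delta\in(0,1/2]$. For a suitable $T$, Algorithm 1 achieves $\Delta(\hat w,\bar p)\le\varepsilon$*

*(a) deterministically, with the optimistic player and $O(sd\log(1/\varepsilon)+nN)$ queries;*

*(b) with probability at least $1-\delta$, with the ranking player and an expected number of queries*

$$O\big(sd\log(1/\varepsilon)+n\log(N/\delta)\big)\le O\big(sd\log(1/\varepsilon)+ns\log(en/s)+n\log(1/\delta)\big).$$

*Proof.* See Appendix B.2. ∎

The converse applies to all algorithms, including those that do not play a game.

**Theorem 3.2.** *For every compact convex $\mathcal K\subset\mathcal S_n$ and every $\mathcal W$ there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and with $s=s_d(\mathcal K)$,*

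$$Q_{\rm det}(\varepsilon)\ge\frac{c\,sd}{\log^2(2sd)}\log\frac1\varepsilon,\qquad Q_{\rm rand}(\varepsilon)\ge\frac{c\,s}{\log(2s)}\log\frac1\varepsilon .$$

*Proof.* See Appendix C.4. ∎

Take $\mathcal K$ to contain only the uniform distribution. Then the theorem says that full-batch cutting planes are nearly optimal among deterministic methods for nonsmooth empirical risk minimization at high accuracy. The maximal loss, in contrast, costs only $O(d^2)$ queries per bit. Enlarging $\mathcal K$ can therefore make the problem much easier.

## 4 Minimax learning on the capped simplex

The players of Section 3 store $N$ numbers. For $\mathcal S_{n,k}$, one weight per data point is enough. Here $s=\min\{n,k+d\}$, and $F_I$ is the mean of the $k$ largest regularized losses in $I$.

**The sorting player.** Let $B=C_1s\log(2s)$ for a large absolute constant $C_1$. If $B\ge n$, use the full batch and audit every round. Otherwise start with weights $z_i=B/n$. In each round, include $i$ in $I_t$ independently with probability $\min\{1,z_i\}$, and add the indices $1,\dots,k$. Independently, audit with probability $B/n$. After an audit:

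1. List the indices with $z_i<1$ by decreasing loss at $w_t$.
2. Let $Z_i$ be the total weight of the list up to and including $i$.
3. Multiply each listed $z_i$ by $1+1/(1+Z_i)$, then rescale all weights to sum to $B$.

**Theorem 4.1.** *On $\mathcal S_{n,k}$, the sorting player takes time $O(n\log n)$ per round. With it, Algorithm 1 achieves $\Delta(\hat w,\bar p)\le\varepsilon$ with probability at least $1-\delta$, using an expected number of queries*

$$O\big(sd\log(2s)\log(1/\varepsilon)+ns\log(2n)+n\log(1/\delta)\big).$$

*Proof.* See Appendix B.3. ∎

In fixed dimension, both the term linear in $\log(1/\varepsilon)$ and the term $ns$ are necessary.

**Theorem 4.2.** *Let $\mathcal K=\mathcal S_{n,k}$ with $2\le k\le n$, let $\mathcal W$ be the unit ball, and let $\varepsilon\le n^{-C}$. Put*

$$\Gamma=n\min\{k,\log(1/\varepsilon)\}+k\log(1/\varepsilon).$$

*Then $c\,\Gamma/\log n\le Q_{\rm rand}(\varepsilon)\le Cd^2\,\Gamma\log n$.*

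*Proof.* See Appendix C.5. ∎

Up to logarithmic factors, each of the first $k$ bits costs a pass over the data, and each later bit costs a batch of size $k$. This answers the batch-size question of Roux et al. (2021) at high accuracy. Shrinking the batch below $k$ must be paid for by a nearly proportional increase in the number of rounds.

## 5 Related work

**Minimax learning at moderate accuracy.** The strategies of Roux et al. (2021) converge at rate $T^{-1/2}$. Levy et al. (2020) obtain bounds for CVaR and $\chi^2$ balls that depend on the size of the set rather than on $n$. Carmon et al. (2021) prove that the maximal loss requires $\Omega(n\varepsilon^{-2/3})$ queries in high dimension. Carmon and Hausler (2022) achieve $\tilde O(n\varepsilon^{-2/3}+\varepsilon^{-2})$ for group and $f$-divergence sets. These bounds are free of the dimension and polynomial in $1/\varepsilon$, so they concern a different regime from ours.

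**Small bases and reweighting.** The closest precursor of our upper bounds is the method of Clarkson (1995). For the simplex it already separates $n$ from $\log(1/\varepsilon)$, using $O(d\log n)$ passes and as many subproblems with $O(d^2)$ constraints. Solving each subproblem by cutting planes costs $O(d^4\log n)$ queries per bit in total, against $O(d^2)$ here. The saving comes from running a single cutting-plane process while the batch changes. Lemma 2.2 rests on a classical fact about sections of convex sets (Dubins, 1962). The ranking player combines weighted majority (Littlestone and Warmuth, 1994) with label-efficient feedback (Cesa-Bianchi et al., 2005).

**Cutting planes.** For one convex function, the complexity $\Theta(d\log(1/\varepsilon))$ is classical (Nemirovski and Yudin, 1983). Our $w$-player uses centroids of the level sets of a bundle model (Lemaréchal et al., 1995), with backtracking as in noisy binary search (Feige et al., 1994). Dong et al. (2022) minimize sums whose $i$-th term depends on $d_i$ coordinates with $\tilde O(\sum_id_i\log(1/\varepsilon))$ queries. That sparsity lies in the losses, whereas ours lies in $\mathcal K$.

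**Lower bounds.** Chains whose links are hidden among the losses appear in Woodworth and Srebro (2016) and Carmon et al. (2021), and we use this idea. Their dimension grows as $\varepsilon$ decreases, so those constructions do not give a cost per bit. We fit a chain of nearly $d$ links into dimension $d$, and we repeat it at arbitrarily many scales for an arbitrary, possibly curved, set $\mathcal K$.

## 6 Conclusion

The asymptotic deterministic cost of a bit of accuracy in (OPT) is $d\,s_d(\mathcal K)$, up to logarithmic factors. In fixed dimension the same holds for randomized algorithms, and by Lemma 2.1 the cost is then determined by the sparsity of the extreme points.

We leave open whether randomization improves the dependence on $d$. The threshold $\varepsilon_0$ in Theorem 3.2 is not explicit for general sets. Our bounds count queries: the players of Section 3 may take exponential time, and the $w$-player uses exact centroids.

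## A Additional algorithm: the $w$-player

Let $\theta_0$ be the power of two in $(\eta/4,\eta/2]$.

> **Algorithm 2: Level search with confirmations**
>
> Start with the model $M=0$, the anchor $\ell=0$ and the resolution $\theta=2$. In round $t$:
> 1. Play the centroid $w_t$ of $\mathcal P=\{w\in\mathcal W:M(w)\le\ell+2\theta\}$.
> 2. Receive $A_t$. The round is a *success* if $A_t(w_t)\le\ell+2\theta$.
> 3. Set $M\gets\max\{M,A_t\}$. While $\min_{\mathcal W}M>\ell+\theta$, double $\theta$.
> 4. If the current epoch now has $d$ successes, end it. Set $\ell\gets\min_{\mathcal W}M$ and $\theta\gets\max\{\theta/2,\theta_0\}$.

*Proof of Lemma 2.3.* Let $E$ be the number of completed epochs, and put $\beta=\log_2(6/\theta_0)\le\log_2(24/\eta)$. Between rounds we have $\min M\le\ell+\theta$. Since $\min M\le2$, the resolution is always a power of two in $[\theta_0,2]$. It starts at $2$, so there are at most $E$ doublings in total.

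*There are many epochs.* Let $x$ minimize $M$. Since $M$ is $3$-Lipschitz, $\mathcal P$ contains $x+(\theta_0/6)(\mathcal W-x)$. Hence

$$2^{-d\beta}\le\mathrm{vol}(\mathcal P)/\mathrm{vol}(\mathcal W)\le1 .$$

Call a round *special* if it contains a doubling or ends an epoch. There are at most $2E$ special rounds.

Consider a special round with $j$ doublings, starting from $(M,\ell,\theta)$. The new level is at most $\ell+3\cdot2^j\theta$, and the old level exceeds $M(x)$ by at least $\theta$. By convexity of the old model, the new set lies in $x+2^{j+2}(\mathcal P-x)$. So all special rounds together increase $\log_2\mathrm{vol}(\mathcal P)$ by at most $5dE$.

In any other round, $\mathcal P$ does not grow. If such a round is not a success, its cut removes the centroid. By Grünbaum (1960), the volume is then multiplied by at most $1-1/e\le2^{-1/2}$. There are therefore at most $2(5dE+d\beta)$ such rounds, and

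$$T\le d(E+1)+2E+2(5dE+d\beta)\le13dE+3d\beta .$$

*Most epochs have $d$ low rounds.* For epoch $e$, let $\ell_e$ be its anchor, $\theta_e$ its initial resolution, and $\theta_e'$ its resolution just before it ends. Put $D_e=\mu-\ell_e\ge0$. Every success in the epoch has $A_t(w_t)\le\ell_e+2\theta_e'$. So all $d$ successes are low unless $2\theta_e'>D_e+\eta$, in which case we call the epoch *bad*.

Consider the potential $\Phi_e=2D_e+\theta_e$. There are three cases.

- If the epoch contains a doubling, then $D_{e+1}\le D_e-\theta_e'/2$ and $\theta_{e+1}=\theta_e'/2$. Hence $\Phi_{e+1}\le\Phi_e-\theta_e'/2$.
- If it contains no doubling and $\theta_e'>\theta_0$, the resolution is halved, and the same inequality holds.
- Otherwise $\Phi_{e+1}\le\Phi_e$.

A bad epoch has $\theta_e'>\theta_0$ and $\Phi_e<5\theta_e'$, so $\Phi_{e+1}\le0.9\,\Phi_e$. Since $\theta_0\le\Phi_e\le6$, at most $7\beta$ epochs are bad. The number of low rounds is thus at least $d(E-7\beta)\ge T/13-8d\beta$. ∎

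## B Omitted proofs: upper bounds

### B.1 Faces and certificates

We use the following fact.

**(Section fact)** Let $\Phi$ be a face of $\mathcal K$, and let $\Pi$ be an affine map of rank at most $j$ on $\Phi$. Then every extreme point $p$ of a nonempty fiber $\Phi\cap\Pi^{-1}(z)$ lies on a face of $\mathcal K$ of dimension at most $j$.

Indeed, $p$ lies in the relative interior of a face contained in $\Phi$. If this face had dimension above $j$, it would contain a segment centered at $p$ on which $\Pi$ is constant.

*Proof of Lemma 2.1.* A point on a face of dimension at most $a$ is a convex combination of $a+1$ extreme points. This gives the first claim.

For the second, let $p^\circ$ lie on a face $\Phi$ with $a<\dim\Phi\le a+b$. Choose an affine surjection $\Pi:\mathrm{aff}\,\Phi\to\mathbb R^a$. For $Z\subset[n]$, consider the flat $E_Z=\{p\in\mathrm{aff}\,\Phi:p_Z=0\}$. There are finitely many such flats. So some $z\in\Pi(\Phi)$ avoids the images of all those of dimension below $a$.

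Let $p$ be an extreme point of the fiber of $z$, and let $Z$ be its set of zero coordinates. Then $n-|Z|\le s_a$ and $\dim E_Z\ge a$. Hence the map $p\mapsto p_Z$ has rank at most $b$ on $\Phi$. An extreme point of its fiber through $p^\circ$ shows that $|\mathrm{supp}(p^\circ)\cap Z|\le s_b$. Thus $|\mathrm{supp}(p^\circ)|\le s_a+s_b$.

Finally, $s_d\le2s_{\lfloor d/2\rfloor}+s_1\le4s_{\lfloor d/2\rfloor}$. ∎

*Proof of Lemma 2.2.* Let $(w^*,p^\circ)$ be a saddle point of $\langle\tilde L(w);p\rangle$. By optimality of $w^*$, there are $g_i\in\partial\tilde L_i(w^*)$ such that $g=\sum_ip_i^\circ g_i$ satisfies $\langle g;w-w^*\rangle\ge0$ on $\mathcal W$.

Apply the section fact to the face $\{p\in\mathcal K:\langle\tilde L(w^*);p\rangle=v\}$ and the map $p\mapsto\sum_ip_ig_i\in\mathbb R^d$. We obtain a point $p^*$ of this face with $\sum_ip_i^*g_i=g$ and $S^*:=\mathrm{supp}(p^*)\in\mathcal F$. Strong convexity gives

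$$F_{S^*}(w)\ge\langle\tilde L(w);p^*\rangle\ge v+\langle g;w-w^*\rangle+\lambda\|w-w^*\|^2\ge v+\lambda\|w-w^*\|^2 .\qquad∎$$

### B.2 Proofs for an arbitrary set

Call $w$ *good* if $F_{S^*}(w)\le v+\eta$. By Lemma 2.2, a good point is within distance $\lambda$ of $w^*$, so $F(w)\le v+\lambda$.

In a low and covered round, $v\le F_{S^*}(w_t)\le\mu+\eta$, and $w_t$ is good. We also have $\min_w\langle L(w);\bar p\rangle\ge\mu-\lambda$. Therefore

$$\text{if some round is low and covered and some good point is audited, then }\ \Delta(\hat w,\bar p)\le2\lambda+\eta\le\varepsilon .\tag{1}$$

*Proof of Theorem 3.1(a).* Take $T=\lceil13(N+8d\log_2(24/\eta))\rceil$. By Lemma 2.3, at least $N$ rounds are low.

Suppose that $U(S^*)>\mu+\eta$ at the end. Then a set played in a low round differs from $S^*$ and is never played again. This allows only $N-1$ low rounds, a contradiction.

So $S^*$ is played in a low round, which is then covered, and the point audited for $S^*$ is good. Apply (1). The number of queries is at most $sT+nN$. ∎

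The two randomized players share the following lemma.

**Lemma B.1.** *Suppose each round is audited independently with probability $\rho$. Let $u_t\in[0,1]$ be determined by the rounds before $t$, and suppose it bounds the conditional probability that round $t$ is uncovered. Suppose that always*

$$\sum_{t\ {\rm audited}}u_t\le H+n_a/1000,$$

*where $n_a$ is the number of audits. If $T\ge C\big(d\log(1/\varepsilon)+(H+\log(1/\delta))/\rho\big)$, then $\Delta(\hat w,\bar p)\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* A variable $X\in[0,1]$ with mean $m$ satisfies $\mathbb Ee^X\le e^{2m}$ and $\mathbb Ee^{-X}\le e^{-m/2}$. Apply Markov's inequality to the resulting supermartingales. With $\Lambda=\ln(4/\delta)$, each of the following holds with probability at least $1-\delta/4$:

$$\#\{\text{uncovered rounds}\}\le2\sum_tu_t+\Lambda,\qquad\rho\sum_tu_t\le2\Big(\sum_{t\ {\rm audited}}u_t+\Lambda\Big),\qquad n_a\le2\rho T+\Lambda .$$

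Together they bound the number of uncovered rounds by $T/125+O((H+\Lambda)/\rho)\le T/52$. By Lemma 2.3, at least $T/26$ rounds are low. So at least $T/52$ rounds are low and covered, and their points are good.

Whether $w_t$ is good is determined before its audit is decided. The probability that $\lceil T/52\rceil$ good points occur and none of them is audited is thus at most $e^{-\rho T/52}\le\delta/4$. Apply (1). ∎

*Proof of Theorem 3.1(b).* Round $t$ can be uncovered only if $S^*$ strictly beats all $q$ draws. This has probability $u_t:=u_t(S^*)$.

Among $q+1$ independent draws from $\pi_t$, at most one strictly beats all the others. Hence $\sum_S\pi_t(S)u_t(S)\le1/(q+1)$. Since $\ln(1+u)\ge u\ln2$ on $[0,1]$,

$$0\ge\ln\pi_{T+1}(S^*)\ge-\ln N+\ln2\sum_{t\ {\rm audited}}u_t-\frac{n_a}{q+1}.$$

Lemma B.1 applies with $H=\log_2N$ and $\rho=s/n$. The expected number of queries is at most $(q+1)sT$. ∎

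### B.3 Proof for the capped simplex

*Proof of Theorem 4.1.* If $B\ge n$, every round is covered, and Lemma 2.3 with (1) suffices. Let $B<n$.

In any round, form the list from Section 4, and let $i_1,i_2,\dots$ be the elements of $S^*$ in it, in order. Call the round *safe* if $Z_{i_j}\ge20j$ for all $j$.

In a safe round, the probability that fewer than $j$ listed indices up to $i_j$ are sampled is at most $\exp(j-20(1-1/e)j)$. These probabilities sum to less than $1/2000$. If none of these events occurs, map $i_j$ to the $j$-th sampled index of the list, and map each unlisted element of $S^*$ to itself. This injects $S^*$ into $I_t$ without decreasing any loss, so the round is covered. We may therefore take $u_t=1/2000$ in safe rounds and $u_t=1$ otherwise.

All weights stay at most $2$. So the potential $\sum_{i\in S^*}\ln z_i$ rises by at most $s\ln(2n)$ overall.

An audit adds weight $\sum_iz_i/(1+Z_i)\le\ln(1+B)$. Its rescaling therefore lowers the potential by at most $s\ln(1+B)/B$, which is at most $1/44000$ when $C_1$ is large.

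In an unsafe audit, $Z_{i_j}<20j$ for some $j$. The multiplications then raise the potential by at least

$$j\ln\Big(1+\frac1{1+20j}\Big)\ge\frac1{22}.$$

So at most $22s\ln(2n)+n_a/2000$ audits are unsafe. Lemma B.1 applies with $H=22s\ln(2n)$ and $\rho=B/n$. The expected number of queries is $O(BT)$, and the player's running time is dominated by sorting. ∎

## C Omitted proofs: lower bounds

We first build a problem that is hard at one scale. We then nest such problems, and finally embed the result in (OPT).

In Appendices C.1–C.3, $s$ and $h$ are arbitrary positive integers, and $\mathbb B$ is the unit ball of $\mathbb R^h$. We fix $P\ge(2sh)^{C_2}$ for a large absolute constant $C_2$. In particular, $P\ge\max\{100,h+s\}$. Put $\psi(x)=\sqrt{1+\|x\|^2}$. This function is $1$-Lipschitz, and its Hessian is at least $I/3$ on $\mathbb B$.

A tuple $f=(f_1,\dots,f_s)$ of functions on $\mathbb R^h$ is *admissible* if each $f_i$ is convex, nonnegative, $P$-Lipschitz, and at most $P$ on $\mathbb B$.

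A *block* is an admissible tuple $g$ such that each $g_i-\psi$ is convex on $\frac12\mathbb B$ and $\sum_ig_i$ has its minimizer $x^\circ$ in $\frac14\mathbb B$. Its oracle returns subgradients of least norm. A point $x$ *hits* the block if $\|x-x^\circ\|<1/P$.

### C.1 One scale

The queries made to all $s$ functions may span the whole space, so a new direction cannot be orthogonal to all of them. The next lemma shows that one small subspace nearly contains the directions shared by a few randomly chosen functions.

**Lemma C.1.** *Let $V_1,\dots,V_s\subset\mathbb R^h$ be subspaces of dimension at most $D$. Let $\tau>0$, $m\ge1$, and $Z_i=(V_i\cap\mathbb B)+\tau\mathbb B$. There is a subspace $Y$ of dimension at most $Dm$ such that, for independent uniform $i_1,\dots,i_m\in[s]$,*

$$\mathbb P\big(Z_{i_1}\cap\dots\cap Z_{i_m}\not\subset Y+2^{m+2}\tau\mathbb B\big)\le2^{1-m}D\log_2(1+1/\tau).$$

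*Proof.* For symmetric convex bodies $X$ and $U$, let $\mathcal E(X,U)$ be the binary logarithm of the largest number of points of $X$ whose pairwise differences lie outside $U$. We claim that for any symmetric convex body $Z$,

$$\mathcal E(X,2U+2Z)+\mathcal E(X\cap Z,2U)\le\mathcal E(X,U).\tag{2}$$

Let $(x_a)$ and $(y_b)$ attain the two terms on the left, and consider the points $(x_a+y_b)/2\in X$. Two of them with the same $a$ and different $b$ differ by a vector outside $U$. If two with $a\ne a'$ differed by a vector in $U$, then $x_a-x_{a'}\in2U+2Z$, which is excluded. This proves (2).

Take further independent uniform indices $i_1',\dots,i_{m-1}'$, and set

$$X_1=Z_{i_1},\quad U_1=4\tau\mathbb B,\qquad X_{j+1}=X_j\cap Z_{i_{j+1}},\quad U_{j+1}=2U_j+2Z_{i_j'} .$$

A volume bound in $V_{i_1}$ gives $\mathcal E(X_1,U_1)\le D\log_2(1+1/\tau)$.

The quantity $\mathcal E(X_{j+1},U_{j+1})$ is at most $\mathcal E(X_j,2U_j+2Z_{i_j'})$, and also at most $\mathcal E(X_j\cap Z_{i_{j+1}},2U_j)$. The two new indices have the same law. By (2), its conditional expectation is thus at most $\frac12\mathcal E(X_j,U_j)$.

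Fix the primed indices so that $\mathbb E\,\mathcal E(X_m,U_m)\le2^{1-m}D\log_2(1+1/\tau)$. This variable is either $0$ or at least $1$, and when it is $0$ we have $X_m\subset U_m$. Finally, $U_m\subset Y+2^{m+2}\tau\mathbb B$ for $Y=\sum_jV_{i_j'}$. Markov's inequality finishes the proof. ∎

**Lemma C.2.**

*(a) There is a random block that any deterministic strategy hits within its first $\lceil s/8\rceil$ queries with probability at most $1/4$.*

*(b) There is an integer $Q\ge c\,sh/\log(2sh)$ such that, for every deterministic strategy, some block is not hit by its first $Q$ queries.*

*Proof.* (a) Draw $i^*$ uniformly from $[s]$, and draw $x^\circ$ uniformly from a diameter of $\frac14\mathbb B$. Set

$$g_{i^*}(x)=\psi(x)+1+2s\|x-x^\circ\|,\qquad g_i=\psi\ \text{ for }i\ne i^* .$$

The sum is minimized at $x^\circ$. Until $i^*$ is queried, the strategy follows a fixed sequence of queries. The index $i^*$ is among the first $\lceil s/8\rceil-1$ of them with probability at most $1/8$. Each point of this sequence hits the block with probability at most $4/P$. A union bound gives the claim.

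(b) Let $m=\lceil C_3\log(2sh)\rceil$ for a large absolute constant $C_3$, and let $R=\lfloor h/(2048m)\rfloor$. If $R=0$, part (a) suffices. Otherwise put

$$\sigma=\frac1{4\sqrt{R+1}},\qquad\tau'=\frac\sigma{8Rm},\qquad\tau=2^{-m-2}\tau',\qquad\Lambda=\frac{4s}\sigma .$$

Since $\log(1/\tau)=O(m)$ and $R\le h$, the failure probability in Lemma C.1 with $D=10R$ is below $0.8^m$.

We answer queries with the functions

$$g_i(x)=\max\{\psi(x)+\kappa_i(x),\ P(\|x\|-\tfrac12)\},$$

where $\kappa_i$ is a sum of hinge functions, called *links*, and is initially zero. There are $R$ stages of $\lceil s/10\rceil$ queries each.

When the first query of stage $t$ has been announced but not yet answered, we perform the four steps below. After the last stage we perform them once more with $t=R+1$, skipping step 2 and taking $Y^{R+1}=\{0\}$.

1. *Choose the holders, if $t\ge2$.* Call $i$ available if it was light at stage $t-1$ (see step 2) and received none of the last $\lceil s/10\rceil-1$ queries of that stage. At least $0.8s$ indices are available. So some tuple $i_1,\dots,i_m$ of available indices satisfies the inclusion of Lemma C.1 for stage $t-1$.

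   As $e_{t-1}\perp Y^{t-1}$, we have $\langle e_{t-1};x\rangle\le\tau'$ on $\bigcap_jZ_{i_j}$. The support function of an intersection of convex bodies with a common interior point is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Hence $e_{t-1}=\sum_ja_j$, where $\langle a_j;x\rangle\le\tau'$ on $Z_{i_j}$. In particular, $\|a_j\|\le2^{m+2}$.

2. *Record the queries.* Call $i$ *light* if at most $10R$ queries to it have been announced. At least $0.9s$ indices are light. Let $V_i^t$ be the span of the points queried for $i$ if $i$ is light, and $\{0\}$ otherwise. Let $Y^t$ be the subspace given by Lemma C.1.

3. *Choose a direction.* Pick a unit vector $e_t$ orthogonal to $Y^t$, to the spaces $V_{i_j}^{t-1}$ of the holders, to $e_1,\dots,e_{t-1}$, and to all vectors $a_j$ chosen so far. These span at most $22Rm\le h/2$ dimensions. Put $x_t=\sigma(e_1+\dots+e_t)$.

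4. *Add links.* If $t=1$, add $\Lambda(\sigma-\langle e_1;x\rangle)_+$ to $\kappa_1$. If $t\ge2$, add $\Lambda(\langle a_j';x\rangle-2\tau')_+$ to $\kappa_{i_j}$ for each $j$, where
$$a_j'=a_j-\sigma^{-1}\langle a_j;x_{t-1}\rangle e_t .$$

*The answers are consistent.* The number of links and all their coefficients are polynomial in $2sh$. For large $C_2$, the function $\psi+\kappa_i$ is therefore $P$-Lipschitz and at most $P(1+\|x\|)/8$. So $g$ is admissible, and outside $\mathbb B$ the links do not affect it.

An already answered query $x\in\mathbb B$ to a holder $i_j$ lies in $V_{i_j}^{t-1}\cap\mathbb B$. Hence $\langle a_j';x\rangle=\langle a_j;x\rangle\le\tau'$, and the new link vanishes near $x$. All answers thus agree with the final functions.

*Location of the minimizer.* Every link vanishes at $x_{R+1}$, which has norm $1/4$. So the minimizer $x^\circ$ of $s\psi+\sum_i\kappa_i$ satisfies $\|x^\circ\|\le1/4$ and $\sum_i\kappa_i(x^\circ)\le s$. It also minimizes $\sum_ig_i$, so $g$ is a block.

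The vectors added at stage $t$ satisfy $\sum_ja_j'=e_{t-1}-e_t$. Summing all links gives

$$s\ge\Lambda\big(\sigma-\langle e_{R+1};x^\circ\rangle-2Rm\tau'\big),\qquad\text{so}\qquad\langle e_{R+1};x^\circ\rangle\ge\sigma/2 .$$

We are still free to draw $e_{R+1}$ uniformly from the unit sphere of a subspace of dimension at least $h/2$. For a fixed $x\in\mathbb B$, the standard bound on spherical caps gives

$$\mathbb P(\langle e_{R+1};x\rangle>\sigma/4)\le e^{-h\sigma^2/64}\le e^{-m}.$$

There are at most $sh<e^m$ queries. So for some choice of $e_{R+1}$, every query in $\mathbb B$ is at distance at least $\sigma/4\ge1/P$ from $x^\circ$. Queries outside $\mathbb B$ miss the block as well. Take $Q=R\lceil s/10\rceil$. ∎

### C.2 Nesting two scales

The support function of $\mathcal K$ need not be linear on any open set, so we work with approximate sums. A convex function $\Psi:\mathbb R^h\times\mathbb R^s\to\mathbb R$ is *flat* if it is nondecreasing in its second argument and all its subgradients on the box

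$$\{(x,\phi):\|x\|_\infty\le1,\ \|\phi\|_\infty\le2P\}$$

are within $P^{-6}$ of $(0,\mathbf 1)$ in every coordinate.

**Lemma C.3.** *Let $\Psi$ be flat, let $g$ be a block, and put $r=P^{-26}$. There are a point $x^1$ with $\|x^1-x^\circ\|\le P^{-5}$, a flat function $\Psi'$, and a map $f'\mapsto f=g\oplus f'$ between admissible tuples with the following properties. Write $x=x^1+ru$.*

*(i) Near any point that does not hit $g$, we have $f=g$.*

*(ii) Given $\Psi$ and $g$, a query to $f_i$ at $x$ can be answered with one query to $f_i'$ at $u$.*

*(iii) $\Psi(x,f(x))\ge P^{-32}\,\Psi'(u,f'(u))$, with equality when $\|u\|\le1$.*

*Proof.* Choose $\gamma_i\in\partial g_i(x^\circ)$ with $\sum_i\gamma_i=0$, and let $T_i(x)=g_i(x^\circ)+\langle\gamma_i;x-x^\circ\rangle$. Write $D=\|x-x^\circ\|$. Strong convexity gives $g_i-T_i\ge D^2/6$ for $D\le1/4$. By convexity,

$$g_i(x)-T_i(x)\ge D/(6P)\quad\text{whenever }D\ge1/P .\tag{3}$$

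*A point near which $\Psi$ is almost affine.* Let $\omega=P^{-6}$ and $t=P^{-22}$. Consider the cube of half-width $\omega$ centered at $(x^\circ,g(x^\circ)+P^{-3}\mathbf 1)$. Near this cube, $\Psi$ is $2$-Lipschitz in each coordinate. Integrating along a coordinate vector $\mathbf e$ shows that

$$\Psi(z+t\mathbf e)+\Psi(z-t\mathbf e)-2\Psi(z)$$

has mean at most $2t^2/\omega$ over the cube. So at some point $z=(x^1,\phi^1)$ of the cube, these $h+s$ second differences sum to at most $2Pt^2/\omega$.

Take $(a,b)\in\partial\Psi(z)$. The difference between $\Psi$ and the corresponding tangent is convex and nonnegative. It is at most $2Pt^2/\omega$ at the points $z\pm t\mathbf e$, and hence on the $\ell_1$-ball of radius $t$ around $z$. Consequently, on the $\ell_1$-ball of radius $t/2$,

$$\text{every subgradient of }\Psi\text{ is within }4Pt/\omega=4P^{-15}\text{ of }(a,b)\text{ in each coordinate.}\tag{4}$$

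*The nested functions.* Put $\gamma=-(a+\sum_ib_i\gamma_i)/\sum_ib_i$. Flatness and $\sum_i\gamma_i=0$ give $\|\gamma\|\le4P^{-5}$. Define

$$\Theta_i(u,\phi)=\phi_i^1+r\langle\gamma_i+\gamma;u\rangle+P^{-32}\phi_i/b_i,$$

$$\Psi'(u,\phi)=P^{32}\,\Psi\big(x^1+ru,\ \Theta(u,\phi)\big),$$

$$N_i(x)=\Theta_i(u,f'(u)),\qquad f_i=\max\{g_i,N_i\}.$$

The oracle of $f_i$ uses $g_i$ in case of a tie. Property (ii) is then immediate.

*Flatness of $\Psi'$.* On the box in the definition of flatness, the argument of $\Psi$ is within $\ell_1$-distance $4P^3r\le t/2$ of $z$. By (4), the $\phi$-coordinates of a subgradient of $\Psi'$ are within $8P^{-15}$ of $1$. Since $a+\sum_ib_i(\gamma_i+\gamma)=0$, its $u$-coordinates are at most $P^6\cdot4P^{-15}(1+2sP)\le P^{-6}$ in absolute value. Convexity and monotonicity are inherited from $\Psi$.

*Properties (i) and (iii).* We have

$$N_i(x)-T_i(x)=\big(\phi_i^1-g_i(x^\circ)\big)+\langle\gamma_i;x^\circ-x^1\rangle+\langle\gamma;x-x^1\rangle+P^{-32}f_i'(u)/b_i .$$

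Using $\|x^1-x^\circ\|\le P^{-5}$ and $0\le f_i'(u)\le P(1+\|u\|)$, we obtain

$$|N_i(x)-T_i(x)-P^{-3}|\le2P^{-4}(1+D).$$

Together with (3), this gives $N_i<g_i$ when $D\ge1/P$, which proves (i). It also shows that $f$ is admissible: $f_i\ge g_i$ is convex, and it agrees with $g_i$ on the unit sphere and outside $\mathbb B$.

If $\|u\|\le1$, then $D\le2P^{-5}$, so $g_i-T_i\le2PD\le4P^{-4}<N_i-T_i$. Thus $f\ge N$ everywhere, with equality for $\|u\|\le1$. Monotonicity of $\Psi$ gives (iii). ∎

### C.3 Many scales

**Lemma C.4.** *Let $\Psi$ be flat and $J\ge1$. Consider the task of finding, for every admissible $f$, a point $x\in\mathbb R^h$ with*

$$G(x)\le\min_{\mathbb B}G+\tfrac12P^{-32J},\qquad\text{where }G(x)=\Psi(x,f(x)).$$

*A deterministic algorithm needs at least $cJsh/\log(2sh)$ queries. A randomized algorithm with success probability $2/3$ needs at least $Js/40$.*

*Proof.* Given blocks $g^1,\dots,g^J$, apply Lemma C.3 repeatedly. This yields flat functions $\Psi^1=\Psi,\Psi^2,\dots,\Psi^{J+1}$ and coordinates $u^1=x,u^2,\dots,u^{J+1}$. Set

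$$f_i^{J+1}=\|\cdot\|,\qquad f^j=g^j\oplus f^{j+1},\qquad f=f^1 .$$

Say that $x$ *reaches scale $j$* if $u^j$ hits $g^j$. Such a point reaches all earlier scales too. By (i), the answer at a point that does not reach scale $j$ is unchanged when $f^j$ is replaced by $g^j$.

Let $x^*\in\mathbb B$ be the point with $u^{J+1}=0$. By (iii) and the subgradient inequality for $\Psi^{J+1}$ at the origin,

$$G(x)-G(x^*)\ge\tfrac12P^{-32J}\|u^{J+1}\| .$$

So a valid output has $\|u^{J+1}\|\le1$ and reaches scale $J$. We count the output as one more query, and let the algorithm keep querying afterwards.

*Deterministic algorithms.* Split the queries into phases of length $Q$, with $Q$ from Lemma C.2(b). Once $g^1,\dots,g^{j-1}$ are fixed, property (ii) turns phase $j$ into a deterministic strategy for querying a block. Choose $g^j$ so that this strategy does not hit it. Later blocks do not alter these answers. Hence none of the first $JQ$ queries reaches scale $J$.

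*Randomized algorithms.* Draw the blocks independently as in Lemma C.2(a), put $Q=\lceil s/8\rceil$, and fix the algorithm's random bits. Let $t_j$ be the first query that reaches scale $j$, with $t_0=1$.

The answers before $t_{j-1}$ do not depend on $g^j$. From then until $t_j$, the algorithm acts as a strategy querying $g^j$. So, conditionally on the earlier blocks, $t_j-t_{j-1}<Q$ has probability at most $1/4$. It follows that

$$\mathbb E\,4^{-(t_J-1)/Q}\le\big(\tfrac14+\tfrac14\big)^J .$$

Markov's inequality gives $\mathbb P(t_J-1\le JQ/5)\le2^{-3J/5}<2/3$. ∎

### C.4 Proof for an arbitrary set

*Proof of Theorem 3.2.* Let $j=\lfloor d/2\rfloor$. Choose $p^\circ$ on a face $\Phi$ of dimension at most $j$, with support $S$ of size $s_j$. By Lemma 2.1, $s/4\le|S|\le s$.

We apply the preceding lemmas with $|S|$ functions. We take $h=d-j$ for the deterministic bound and $h=1$ for the randomized one, and $P=(2|S|h)^{C_2}$.

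Choose a linear map $\Pi:\mathbb R^n\to\mathbb R^j$ that is injective on $\mathrm{aff}\,\Phi$. Then $p^\circ$ is an extreme point of the slice

$$\mathcal K^\circ=\{p\in\mathcal K:\Pi p=\Pi p^\circ\}.$$

Exposed points are dense among extreme points (Rockafellar, 1970, Theorem 18.6). So some $p^1\in\mathcal K^\circ$ is positive on $S$ and is the unique maximizer over $\mathcal K^\circ$ of a linear function $\langle\xi;\cdot\rangle$. For $\nu>0$, define

$$\Psi(x,\phi)=\max_{p\in\mathcal K}\Big\{\sum_{i\in S}\frac{p_i}{p_i^1}\phi_i+\nu\langle\xi;p\rangle-\nu^2\|\Pi(p-p^\circ)\|\Big\}.$$

Let $\nu\to\infty$ with $\|\phi\|_\infty\le2P$. Comparing a maximizer with $p^1$ shows that every limit point of maximizers lies in $\mathcal K^\circ$ and maximizes $\langle\xi;\cdot\rangle$ there. So the maximizers converge to $p^1$, uniformly in $\phi$.

The subgradients of $\Psi$ are the vectors $(0,(p_i/p_i^1)_{i\in S})$ with $p$ a maximizer. Hence $\Psi$ is flat for some finite $\nu$, which we now fix.

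Write $w=(x,z)\in\mathbb R^h\times\mathbb R^j$, ignoring any remaining coordinates. For admissible $f$, put

$$L_i(x,z)=1_{i\in S}\frac{f_i(x)}{p_i^1}+\nu\xi_i+\nu^2\langle z;\Pi(\mathbf e_i-p^\circ)\rangle+\Lambda(\|z\|-1)_+,$$

where $\Lambda=\nu^2\max_i\|\Pi(\mathbf e_i-p^\circ)\|$. The last term ensures that $\min_zF(x,z)$ is attained with $\|z\|\le1$. The minimax theorem then gives

$$\min_zF(x,z)=\Psi(x,f(x)).$$

A query to $L_i$ needs at most one query to $f$.

Translate and rescale $w$ so that the product of the two unit balls fits in $\mathcal W$. Then apply a common increasing affine map to the losses, making them $1$-Lipschitz with values in $[0,1]$ on $\mathcal W$. These changes depend only on $\mathcal K$ and $\mathcal W$.

So for some $\vartheta=\vartheta(\mathcal K,\mathcal W)>0$, an $\varepsilon$-minimizer solves the task of Lemma C.4 whenever $\varepsilon\le\vartheta P^{-32J}$. For small $\varepsilon$ we can take $J\ge\log(1/\varepsilon)/(64\log P)$. Both bounds follow. ∎

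### C.5 Proof for the capped simplex

*Proof of Theorem 4.2.* If $\log(1/\varepsilon)\le k$, the upper bound follows from Algorithm 1 with full batches. Otherwise use Theorem 3.1(b) with $\delta=1/6$, stopped at six times its expected number of queries.

For the lower bound, take $h=1$, $k$ functions, $P=(2n)^{C_2}$ and $\Psi(x,\phi)=\sum_i\phi_i$. Both constructions below give $F(w)=G(w_1)/(kP)$. Since $\varepsilon\le n^{-C}$, we may use any number of scales up to some integer $J_0\ge\max\{1,c\log(1/\varepsilon)/\log n\}$.

*The term $k\log(1/\varepsilon)$.* Let $L_i(w)=f_i(w_1)/P$ for $i\le k$, and let the other losses be zero. Lemma C.4 gives $Q_{\rm rand}(\varepsilon)\ge kJ_0/40$.

*The term $n\min\{k,\log(1/\varepsilon)\}$.* Let $J=\min\{J_0,k-1,\lfloor n/2\rfloor\}$. Use the blocks of Lemma C.2(a), but fix the special index of block $j$ to be $j$.

Since $\Psi$ is affine, in Lemma C.3 we may take $z$ to be the center of the cube, with $(a,b)=(0,\mathbf 1)$ and $\gamma=0$. Then $\Psi'$ is again the sum, up to a constant. All indices other than $j$ are treated identically at scale $j$. Hence $f_{J+1}=\dots=f_k$, and $f_{j+1},\dots,f_k$ agree at points that do not reach scale $j$.

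We claim that $f_j\ge f_k$ for $j\le J$. The indices $j$ and $k$ are treated differently only at scale $j$. At that scale $g_j\ge g_k$, and at points that hit the block,

$$N_j-N_k=1+\langle\gamma_j-\gamma_k;x-x^\circ\rangle\ge1-k/P>0 .$$

The nesting at coarser scales is monotone, so it preserves the inequality.

Place $f_1/P,\dots,f_J/P$ at uniformly random distinct positions of $[n]$, and place $f_k/P$ at every other position. By the claim, the mean of the $k$ largest losses is $G/(kP)$.

Condition on the blocks and positions for scales $1,\dots,j-1$. Until scale $j-1$ is reached, the answers are independent of block $j$ and of the position of $f_j$. That position is uniform among at least $n/2$ candidates. Afterwards, the answers remain fixed until this position is queried or scale $j$ is reached.

As in Lemma C.2(a), scale $j$ is therefore reached within the next $Q=\lceil n/16\rceil$ queries with probability at most $1/8+4Q/P\le1/4$. The last step of the proof of Lemma C.4 gives

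$$Q_{\rm rand}(\varepsilon)\ge\frac{nJ}{80}\ge\frac{c\,n\min\{k,\log(1/\varepsilon)\}}{\log n}.$$

Combining the two lower bounds completes the proof. ∎
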